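# Consistent Filter Design for Inertial Navigation Systems with Bounded Input Biases and World-Frame Aiding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inertial navigation filter has to report how wrong it may be. Invariant and equivariant filters have made this report far more reliable. With a gyroscope bias, however, they still rest on a linearization, and their guarantees are local and need observable motion. In this paper we add virtual bias states until the remaining nonlinearity lies below the gyroscope noise, and obtain a linear filter whose Riccati equation does not involve the estimate. We assume isotropic white noise, known bounds on the biases and their rates, and linear world-frame aiding, such as position alone.

When the inertial readings are treated as known inputs, 4/3 times the Riccati matrix bounds the true second moments of the error, with sub-Gaussian tails. This holds for every input and noise level, without observability and without knowledge of the initial attitude. A confidence ellipsoid remains valid for noisy readings and in closed loop.

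For known inputs, constant biases bounded by $B$ and gyroscope noise intensity $q\ll B$, the long-run normalized output error is at most $16/9$ times that of the best affine filter that knows the biases, plus $O(B\log^3(B/q))$. Uniformly over motions, no affine filter improves the additive term by more than a factor of order $(\log\log(B/q))^2$. With position aiding, biases that are small against the filter bandwidth, and specific force confined to a cone, the position error is within a universal constant of that of the best causal estimator.

## I. Introduction

The Extended Kalman Filter (EKF) remains the usual way to fuse an Inertial Measurement Unit (IMU) with aiding sensors. Its covariance is computed along its own estimate, so a poor estimate or an unobservable motion can leave it confident and wrong. This has motivated filters built on the geometry of the problem. For an unbiased IMU, Barrau and Bonnabel [2] showed that a suitable error propagates linearly and independently of the estimate. Almost-global observers [6] and global linear embeddings [7] followed.

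Biases remove this structure. The two-frames group [3] and the tangent group of Fornasier, Ng, Mahony and Weiss [1] recover part of it, the latter by adding a virtual input and a virtual bias. Of the six geometries compared in [4], only the tangent group makes the navigation error exactly linear, and it leaves a second-order error in the bias equations [4], [10]. Exact error autonomy is restrictive in general, since a synchronous model requires the system to generate a finite-dimensional Lie algebra [5]. Nonlinear observers do estimate biases from large initial errors [8], [9], but these are deterministic results under observability assumptions. Closest to our aim, Hexner and Weiss [11] compute a valid mean square error bound inside an EKF for polynomial systems. We know of no filter for biased inertial navigation whose reported uncertainty is proved to be both valid on every motion and close to the bias-free one.

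In this paper we construct such a filter. In [1], one virtual bias closes the model under a symmetry. We use a sequence of virtual biases to close it, up to the sensor noise, under the dynamics. There are three contributions. First, we prove that the filter is consistent and forgets any initial error, with no assumption on the motion (Theorems 6.1 and 6.2). Second, we bound what the biases cost, independently of the motion and the aiding sensor. We show that this cost is optimal, up to an iterated logarithm, among filters whose gains do not depend on the aiding data (Theorems 7.1 and 7.3). Third, under the conditions stated in Theorems 7.4 and 7.5, we compare the filter with all nonlinear estimators, and show that attitude and biases are recovered without any excitation of the virtual states.

Several tools are borrowed. Linear filtering of a rotation matrix appears in [12], and products of states are the basis of Carleman-type filters [13]. The treatment of the remainder follows ellipsoidal and guaranteed-cost filtering [14], [15] and covariance intersection [16]. Theorem 6.2 is in the spirit of self-normalized bounds [17]. The lower bounds use the shift method of [19] and an idea from ensemble control [20], namely that fast rotations reshape the effect of a constant offset. All proofs are collected in the supplementary material at the end.

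## II. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|Z|_P^2=\operatorname{tr}(Z^\top PZ)$. For a random quantity, $\|x\|_\alpha=(\mathbb E|x|^\alpha)^{1/\alpha}$. For $c,x\in\mathbb R^3$, $c^\wedge x=c\times x$. Semicolons stack blocks vertically, and $\circ$ marks Stratonovich integration. For a matrix-valued continuous martingale, $d\langle M\rangle=dM\,dM^\top$.

We use the comparison theorem for Riccati differential equations and the following result of Duncan [18]. Let $dy=s_t\,dt+dV$ on $[0,T]$, where $V$ is a standard Brownian motion and $s$ is independent of $V$ with finite mean energy. Then the mutual information satisfies

$$2I(s;y)=\mathbb E\int_0^T\big|s_t-\mathbb E[s_t\mid y_{[0,t]}]\big|^2dt. \tag{1}$$

If $s$ is Gaussian with covariance operator $\mathcal K$, both sides equal $\log\det(I+\mathcal K)$.

## III. Biased Inertial Navigation System

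Let $R\in\mathbf{SO}(3)$ and $v,p\in\mathbb R^3$ be attitude, velocity and position. Let $u=(u_\omega,u_a)$ be the integrated IMU readings and $b=(b_\omega,b_a)$ their biases. On a flat, non-rotating Earth,

$$
\begin{aligned}
dR&=R\circ(du_\omega-b_\omega\,dt-\sqrt q\,dW_\omega)^\wedge,\\
dv&=R\circ(du_a-b_a\,dt-\sqrt{q_a}\,dW_a)+g\,dt,\qquad dp=v\,dt .
\end{aligned}\tag{2}
$$

Here $W=(W_\omega,W_a)$ is a standard Brownian motion for a filtration $(\mathcal F_t)$, and $q,q_a>0$. With $\sigma=\operatorname{diag}(\sqrt q I_3,\sqrt{q_a}I_3)$, the readings satisfy

$$du=\bar u\,dt+\chi\,\sigma\,dW,\qquad \chi\in\{0,1\},$$

where $\bar u$ is progressively measurable and locally bounded.

In the **standard model**, $\chi=0$ and $\bar u$ is deterministic. This is the usual convention of treating the readings as known inputs. The **general model** has no such restriction. For $\chi=1$ the noise cancels in (2), so the vehicle follows an arbitrary trajectory and the readings are noisy. The trajectory may depend on the estimate.

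Put $N=[\,R\;\;v\;\;p\,]^\top\in\mathbb R^{5\times3}$. The aiding measurement is

$$dy=\bar C_tN\,dt+dV/\sqrt3, \tag{3}$$

where $\bar C_t\in\mathbb R^{d\times5}$ is deterministic and locally bounded, and $V\in\mathbb R^{d\times 3}$ is a standard $(\mathcal F_t)$-Brownian motion independent of $W$. Position aiding with noise intensity $r$ per axis corresponds to $\bar C=e_5^\top/\sqrt{3r}$. Velocity, several antennas, the full extended pose and outages are also covered. Body-frame measurements are not.

The biases are adapted and absolutely continuous. For known $B>0$ and $\tau\ge0$,

$$\beta:=\big(b_\omega,\ \sqrt{q/q_a}\,b_a\big)\quad\text{satisfies}\quad|\beta|\le B,\quad|\dot\beta|\le\tau. \tag{4}$$

No prior distribution is placed on them.

## IV. Lifted System

### A. Invariant Error

Define the $5\times5$ matrices

$$\mathcal A(\omega,a)=\begin{bmatrix}-\omega^\wedge&0&0\\a^\top&0&0\\0&0&0\end{bmatrix},\qquad D=e_5e_4^\top .$$

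Dead reckoning with the raw readings gives

$$d\Phi=\big(\mathcal A(\circ\,du)+D\,dt\big)\Phi,\qquad\Phi_0=I.$$

The matrix $\Phi$ is block lower triangular. Its upper left block is $\Gamma^\top$, where $\Gamma\in\mathbf{SO}(3)$ is the dead-reckoned attitude. With $N^g=[\,0\;\;tg\;\;t^2g/2\,]^\top$, the invariant error is

$$E=\Phi^{-1}(N-N^g).$$

Its upper block is the rotation $X_0=\Gamma R^\top$. Define $F_t$ and the linear map $G_t:\mathbb R^6\otimes\mathbb R^3\to\mathbb R^5$ by

$$F=-q\,\Phi^{-1}\operatorname{diag}(I_3,0,0)\,\Phi,\qquad G(c\otimes x)=-\Phi^{-1}\mathcal A(\sigma c/\sqrt q)\,(\Gamma^\top x;0;0).$$

**Lemma 4.1.** *For either value of $\chi$, the error satisfies the Itô equation*

$$dE=FE\,dt+G\big((\beta\,dt+\sqrt q\,dW)\otimes X_0\big). \tag{5}$$

*In particular,* $dX_0=((\Gamma b_\omega)^\wedge-qI)X_0\,dt+\sqrt q\,(\Gamma\,dW_\omega)^\wedge X_0$.

### B. Virtual Biases

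The only nonlinear term in the drift of (5) is $\beta\otimes X_0$. We make it a state and repeat. Choose a depth $k\ge1$ and a rate $\gamma$ with

$$\gamma\ge2B,\qquad \sqrt2\,B\,(B/\gamma)^k+3\tau/\gamma\le\sqrt{q\gamma}. \tag{6}$$

This condition is assumed from now on. For any $k$ it holds when $\gamma$ is large enough. Set

$$\kappa=(1-B^2/\gamma^2)^{-1}\le4/3 .$$

Let $\mathbb V_j=\mathbb R^6\otimes\operatorname{Sym}^{j-1}\mathbb R^3$, with the norm inherited from the full tensor product. The virtual biases are

$$X_j=\phi_j\otimes X_0,\qquad\phi_j=\gamma^{-j}\,\beta\otimes b_\omega^{\otimes(j-1)}\in\mathbb V_j,\qquad1\le j\le k .$$

In orthonormal coordinates the lifted state is

$$Z=(E;X_1;\dots;X_k)\in\mathbb R^{n\times3},\qquad n=5+3k(k+1)(k+2).$$

Let $S_j$ be the restriction to $\mathbb V_{j+1}\otimes\mathbb R^3\subset\mathbb V_j\otimes\mathbb R^3\otimes\mathbb R^3$ of the map $\phi\otimes c\otimes x\mapsto\phi\otimes(\Gamma c\times x)$. Its norm is at most $\sqrt2$. Define $A_t$ by

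$$AZ=\big(FE+\gamma GX_1;\ (-qX_j+\gamma S_jX_{j+1})_{1\le j<k};\ -qX_k\big).$$

Let $H$ be the orthogonal projector that sets rows 4 and 5 to zero.

**Lemma 4.2.** *The lifted state satisfies $dZ=(AZ+\rho)\,dt+dM$, where $M$ is a continuous local martingale, the first five rows of $\rho$ vanish, and*

$$|\rho|^2\le q\gamma,\qquad d\langle M\rangle\preceq\kappa\operatorname{diag}(qGG^\top,2qI)\,dt,\qquad|HZ|^2\le4 .$$

**Remark 4.3.** For constant biases, (6) holds with $\gamma=B\max\{2,(2B/q)^{1/(2k+1)}\}$. This equals $2B$ as soon as $4^k\ge B/q$.

## V. Filter Design

Put $C=[\,\bar C\Phi\;\;0\,]$ and $Q=\operatorname{diag}(qGG^\top,3qI)$. The filter is

$$
\begin{aligned}
d\hat Z&=A\hat Z\,dt+\Sigma C^\top(dy-\bar C\hat N\,dt)-\tfrac\gamma4\Sigma H\hat Z\,dt,\\
\dot\Sigma&=A\Sigma+\Sigma A^\top+Q+2\gamma\Sigma-\Sigma\big(C^\top C+\tfrac\gamma4H\big)\Sigma,\\
\hat N&=N^g+\Phi\hat E ,
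\end{aligned}\tag{7}
$$

where $\hat E$ denotes the first five rows of $\hat Z$. We take $\Sigma_0=\operatorname{diag}(\Sigma_0^\circ,I)$, where $\Sigma^\circ_0\succ0$ is $5\times5$ and its upper left $3\times 3$ block is at most $20I_3$. We write $P=\Sigma^{-1}$ and $\tilde Z=Z-\hat Z$.

The term $2\gamma\Sigma$ pays for the remainder $\rho$. The terms in $H$ express the fact that rotations and biases are bounded. All three world axes share one Riccati equation, of size $23\times23$ when $k=1$.

**Lemma 5.1.** *For every input and all $t$, $H\Sigma_tH\preceq20I$.*

## VI. Consistency and Stability Analysis

**Theorem 6.1.** *Consider the standard model and fix $\alpha\ge2$. If the inequality*

$$\|\ell^\top\tilde Z_t\|_\alpha^2\le(\alpha-1)\,\kappa\,\ell^\top\Sigma_t\ell\qquad\text{for all }\ell\in\mathbb R^n \tag{8}$$

*holds at $t=0$, then it holds for all $t\ge0$. For $\alpha=2$ it reads*

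$$\mathbb E[\tilde Z_t\tilde Z_t^\top]\preceq\kappa\Sigma_t .$$

*For an arbitrary initial error, with $c_0=\big\||\tilde Z_0|_{P_0}\big\|_\alpha$,*

$$\|\ell^\top\tilde Z_t\|_\alpha\le\Big(\sqrt{(\alpha-1)\kappa}+c_0e^{-\gamma t}\Big)\sqrt{\ell^\top\Sigma_t\ell}. \tag{9}$$

The errors in $p$, in $v$ and in each column of $R$ have the form $\ell^\top\tilde Z_t$. The growth of (8) in $\alpha$ is that of a sub-Gaussian variable.

To initialize, suppose $|v_0|\le\bar v$ and $|p_0|\le\bar p$. Take $\hat Z_0=0$ and $\Sigma_0^\circ=3\operatorname{diag}(I_3,\bar v^2,\bar p^2)$. Since $\sum_j|\phi_j|^2\le\kappa-1$, the Cauchy–Schwarz inequality gives $Z_0Z_0^\top\preceq\kappa\Sigma_0$. Thus (8) holds for every $\alpha$, whatever the initial attitude.

In the general model the gains depend on the noise, and the guarantee takes a different form. Define the normalized output error and the filter's own prediction of it by

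$$\mathcal E_T=\mathbb E\int_0^T|\bar C(N-\hat N)|^2dt,\qquad J_T=\int_0^T\operatorname{tr}(C\Sigma C^\top)\,dt .$$

With extended pose aiding, $\mathcal E_T$ contains the attitude, velocity and position errors.

**Theorem 6.2.** *Consider the general model. Let $\varrho_0$ be a constant with $|\tilde Z_0|^2_{P_0}\le\varrho_0$, and let*

$$\dot\varrho=2\gamma(1-\varrho)+\kappa\operatorname{tr}(PQ)+\kappa\operatorname{tr}(C\Sigma C^\top).$$

*Then, for all $t,x\ge0$,*

$$\mathbb P\big(|\tilde Z_t|^2_{P_t}>\varrho_t+x\big)\le e^{-x/8}.$$

*If $q\le\gamma$, then also* $\mathcal E_T\le\varrho_0+7n\gamma T+\kappa\,\mathbb E\big[2J_T+\log\det(\Sigma_T\Sigma_0^{-1})\big]$.

## VII. Performance Analysis

A valid error bound is useful only if it is small. We therefore compare the filter with estimators that face no unknown bias.

### A. The Cost of the Biases

The Kalman filter for (5) with $\beta=0$ has the Riccati equation

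$$\dot\Sigma^\circ=F\Sigma^\circ+\Sigma^\circ F^\top+qGG^\top-\Sigma^\circ\Phi^\top\bar C^\top\bar C\Phi\Sigma^\circ . \tag{10}$$

Let $J^\circ_T=\int_0^T\operatorname{tr}(\bar C\Phi\Sigma^\circ\Phi^\top\bar C^\top)\,dt$.

**Theorem 7.1.** *For every IMU record, every $\bar C$ and every $T$,*

$$J_T\le J_T^\circ+\Delta_T,\qquad\Delta_T:=6n\gamma T+n\log(1+\gamma^2T/q).$$

The term $\Delta_T$ depends neither on the motion nor on the type or accuracy of the aiding.

Call an estimator *affine* if it is a causal affine function of $y$, with coefficients that may depend arbitrarily on the input. Filter (7) is affine.

**Corollary 7.2.** *Consider the standard model with a constant deterministic bias. Let the law of $N_0$ be invariant under rotations of the world frame, with $\mathbb E[N_0N_0^\top]=\Sigma^\circ_0$, and let $\hat Z_0=0$. Let $\mathcal E_T^*$ be the least error of an affine estimator that knows the bias. Then*

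$$\mathcal E_T\le\kappa^2\mathcal E_T^*+4\Delta_T .$$

*If $B\ge4q$, the choice $\gamma=2B$, $k=\lceil\log_4(B/q)\rceil$ gives $\lim_{T\to\infty}\Delta_T/T=O(B\log^3(B/q))$.*

The exponent three cannot be lowered, whatever the dimension of the affine filter.

**Theorem 7.3.** *There are absolute constants $c,L_0>0$ with the following property. Let $L=\log(B/q)\ge L_0$. Consider the standard model with uniformly distributed initial attitude and $\bar C=(B/\sqrt q)[\,I_3\;\;0\;\;0\,]$. For every $T\ge9/B$ there is a smooth input such that every affine estimator that is not given the bias has*

$$\mathcal E_T\ge c\,BT\,\frac{L^3}{\log^2L}$$

*for some constant bias satisfying (4). For every such bias, $\mathcal E_T^*\le5BT+3\log(1+B^2T/q)$.*

The inputs in the proof rotate very fast. The theorem concerns bounds that are uniform in the motion, and gentle motions may cost less.

### B. Position Aiding

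Let $\bar C=e_5^\top/\sqrt{3r}$, assume $|\bar u_a|+|b_a|\le\bar f$, and define the bandwidth

$$\lambda=\max\{(q\bar f^2/r)^{1/6},\ (q_a/r)^{1/4}\}.$$

**Theorem 7.4.** *Consider the standard model with this measurement.*

*(a) If $n\gamma\le\lambda$, then for every input as above and every square-integrable initial error,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|p-\hat p|^2dt\le104\,r\lambda .$$

*(b) Let the bias be constant and deterministic, and let $q\le\lambda$. Let $f^\circ=R^\circ(\bar u_a-b_a)$ be the noise-free specific force, where $\dot R^\circ=R^\circ(\bar u_\omega-b_\omega)^\wedge$ and $R^\circ_0=I$. Suppose $e\cdot f_s^\circ\ge\bar f/3$ for some unit vector $e$ and all $s$. Then every causal estimator $\check p$, even one that knows the bias and the initial state, satisfies*

$$\mathbb E|p_t-\check p_t|^2\ge c\,r\lambda\qquad\text{for }t\ge1/\lambda,$$

*where $c>0$ is absolute.*

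For example, take constant biases with $B=10^{-3}$ rad/s and $q=10^{-7}$ rad²/s. Then $k=1$ and $\gamma=0.028$ s⁻¹ satisfy (6), with $\kappa<1.002$. For $\bar f=20$ m/s² and $r=10^{-4}$ m²s, the condition $n\gamma\le\lambda$ holds.

### C. Attitude and Bias Estimates

Let $\mathcal M$ be the set of physical states $\xi=(R,v,p,\beta)$ with $|\beta|\le B$, and let $Z_t(\xi)$ be the lift of $\xi$ at time $t$. Define $\hat\xi_t$ as a measurable minimizer of $|Z_t(\xi)-\hat Z_t|_{P_t}$ over $\mathcal M$. For fixed $\beta$, eliminating $v$ and $p$ leaves a Procrustes problem, so only $\beta$ has to be searched. The result is not fed back into (7).

To describe small noise, write $q=\epsilon^2q'$, $q_a=\epsilon^2q_a'$ and $\bar C=C'/\epsilon$ with $0<\epsilon\le1$. Take $\gamma=2B$ and $k=\max\{1,\lceil\log_4(B/q)\rceil\}$, so that $n=O(\log^3(2/\epsilon))$.

**Theorem 7.5.** *Consider the standard model with constant biases and with $\bar u_a$ and $C'$ bounded. Let $N_s(\xi)$ be the noise-free trajectory that passes through $\xi$ at time $t\ge h$. Suppose that, for some $\delta>0$,*

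$$\int_{t-h}^t\big|C'_s\big(N_s(\xi)-N_s(\xi')\big)\big|^2ds\ge\delta\,|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'\in\mathcal M. \tag{11}$$

*Then*

$$\mathbb E|\hat\xi_t-\xi_t|^2\le\frac{c\,n\,\epsilon^2}{\delta}\Big(1+e^{-2\gamma t}\,\mathbb E|\tilde Z_0|_{P_0}^2\Big),$$

*where $c$ depends only on $h,B,q',q_a'$ and the bounds on $\bar u_a$ and $C'$.*

Condition (11) is global observability of the physical system on one window. The lifted system need not be observable, and $B$ need not be small.

## VIII. Conclusion

Iterating the virtual bias construction yields a linear filter for biased inertial navigation with an error certificate on every motion. In the standard model the certificate is the Riccati matrix itself, and its cost for constant biases is nearly the least possible for an affine filter.

The results concern continuous measurements with isotropic noise, and their numerical constants are not optimized. The filter discounts old data at rate $2\gamma$, so it does not keep refining a constant bias. A well-initialized equivariant filter can therefore be more accurate on an observable motion. We report no experiments.

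---

# Supplementary Material

## Mathematical Preliminaries

**Lemma S.1.** *Let $A$, $Q\succeq0$ and $C$ be any deterministic, locally bounded coefficients in state dimension $n$. Let*

$$\dot\Sigma=A\Sigma+\Sigma A^\top+Q+\eta\Sigma-\Sigma C^\top C\Sigma,\qquad\Sigma_0\succ0,$$

*and $J(\eta)=\int_0^T\operatorname{tr}(C\Sigma C^\top)\,dt$.*

*(i) For $\eta\ge0$, $J(\eta)\le J(0)+\eta nT$.*

*(ii) If $A+A^\top\preceq3\lambda I$, $Q\preceq3\lambda I$ and $C^\top C\preceq\lambda I$, then $J(0)\le4n\lambda T+n\log(1+\lambda\|\Sigma_0\|T)$.*

*Proof.* (i) Let $\Sigma'=\partial\Sigma/\partial\eta$, $P=\Sigma^{-1}$ and $A_c=A-\Sigma C^\top C$. Then

$$\dot\Sigma'=A_c\Sigma'+\Sigma'A_c^\top+\eta\Sigma'+\Sigma,\qquad\dot P=-PA_c-A_c^\top P-\eta P-PQP-C^\top C .$$

Since $\Sigma'_0=0$, we have $\Sigma'\succeq0$. Moreover,

$$\tfrac{d}{dt}\operatorname{tr}(P\Sigma')=n-\operatorname{tr}\big((PQP+C^\top C)\Sigma'\big).$$

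Integration gives $dJ/d\eta\le nT$.

(ii) By (1), $J(0)$ is twice the mutual information between state and output of the Gaussian system with these coefficients. That output can be simulated from the output for $C=\sqrt\lambda I$, by applying the contraction $C/\sqrt\lambda$ and adding independent noise. By data processing, we may assume $C=\sqrt\lambda I$.

The function $s_t=4+(\lambda t+\|\Sigma_0\|^{-1})^{-1}$ satisfies $\dot s\ge\lambda(3s+3-s^2)$. Hence $\Sigma_t\preceq s_tI$, and $J(0)\le n\lambda\int_0^Ts_t\,dt$. ∎

## Proofs

### A. Proof of Lemma 4.1

Equation (2) says that $N-N^g$ solves the equation of $\Phi$ with $du$ replaced by $du-b\,dt-\sigma\,dW$. Put $\mathcal A_i=\mathcal A(e_i)$ and $Y_i=\Phi^{-1}\mathcal A_i(N-N^g)$. Then

$$dE=-\sum_{i=1}^6Y_i\circ(b_i\,dt+\sigma_{ii}\,dW_i).$$

The coefficient of $dW_i$ in $dY_i$ is

$$\big(-\chi+(\chi-1)\big)\sigma_{ii}\Phi^{-1}\mathcal A_i^2\Phi E,$$

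where the two terms come from $\Phi^{-1}$ and from $N$. The Itô correction is therefore $\frac12\sum_i\sigma_{ii}^2\Phi^{-1}\mathcal A_i^2\Phi E$. This equals $FE$, because $\sum_{i\le3}(e_i^\wedge)^2=-2I$ and $\mathcal A_i^2=0$ for $i>3$.

Finally, $\mathcal A_i(N-N^g)$ depends only on $R^\top=\Gamma^\top X_0$, which gives (5). The upper block of $G(c\otimes x)$ is $\Gamma c_\omega\times x$, which gives the equation for $X_0$. ∎

We also record that

$$q\,\Phi GG^\top\Phi^\top=\operatorname{diag}(2qI_3,\,3q_a,\,0). \tag{12}$$

### B. Proof of Lemma 4.2

Let $\phi=(\phi_1;\dots;\phi_k)$. Since $|\phi_j|\le(B/\gamma)^j$, we have $|\phi|^2\le\kappa-1$. Thus $|HZ|^2=3(1+|\phi|^2)\le4$.

By Lemma 4.1, block $j$ of $\rho$ is $\dot\phi_j\otimes X_0$, with the additional term $\phi_k\otimes(\Gamma b_\omega)^\wedge X_0$ in block $k$. We have $|\dot\phi_j|\le j2^{1-j}\tau/\gamma$ and $\sum_{j\ge1}j^24^{1-j}=80/27<3$. Hence, by (6),

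$$|\rho|\le3\tau/\gamma+\sqrt2B(B/\gamma)^k\le\sqrt{q\gamma}.$$

The first block of $dM$ is $\sqrt q\,G(dW\otimes X_0)$. Its covariation is $qGG^\top dt$, since $X_0X_0^\top=I$. The rest is $\sqrt q\,\phi\otimes(\Gamma dW_\omega)^\wedge X_0$, with covariation $2q\,\phi\phi^\top\otimes I_3\,dt$. For $\ell=(\ell_1;\ell_2)$ it follows that

$$\ell^\top\frac{d\langle M\rangle}{dt}\ell\le\Big(\sqrt q\,|G^\top\ell_1|+\sqrt{\kappa-1}\sqrt{2q}\,|\ell_2|\Big)^2\le\kappa\big(q|G^\top\ell_1|^2+2q|\ell_2|^2\big).\qquad∎$$

### C. Proof of Lemma 5.1

We have $HA=HAH$. On the range of $H$ this matrix, call it $A_H$, is $-qI$ plus a block shift of norm at most $\sqrt2\gamma$. Also $HQH\preceq3qI$. Thus $\Sigma_H=H\Sigma H$ satisfies

$$\dot\Sigma_H\preceq A_H\Sigma_H+\Sigma_HA_H^\top+3qI+2\gamma\Sigma_H-\tfrac\gamma4\Sigma_H^2 .$$

At $\Sigma_H=20I$ the right side is at most $\big((40\sqrt2-60)\gamma-37q\big)I\prec0$. The comparison theorem applies. ∎

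### D. Proof of Theorem 6.1

Let $\Pi$ project onto the virtual biases, and define

$$A_c=A-\Sigma\big(C^\top C+\tfrac\gamma4H\big),\qquad Q_m=\operatorname{diag}(qGG^\top,2qI)+\Sigma C^\top C\Sigma,$$

$$K=\big[\sqrt q\,\Pi\;\;\tfrac{\sqrt\gamma}2\Sigma H\big],\qquad w=\big(\rho/\sqrt q;\ \tfrac{\sqrt\gamma}2HZ\big).$$

Put $d\tilde M=dM-\Sigma C^\top dV/\sqrt3$. In both models, Lemma 4.2 and (7) give

$$d\tilde Z=(A_c\tilde Z+Kw)\,dt+d\tilde M,\qquad|w|^2\le2\gamma,\qquad d\langle\tilde M\rangle\preceq\kappa Q_m\,dt, \tag{13}$$

$$\dot\Sigma=A_c\Sigma+\Sigma A_c^\top+2\gamma\Sigma+Q_m+KK^\top. \tag{14}$$

In the standard model, $A_c$, $K$ and $Q_m$ are deterministic. Fix $t$ and solve $\dot\ell_s=-A_c^\top\ell_s$ backward from $\ell_t=\ell$. Put

$$x_s=\ell_s^\top\tilde Z_s,\qquad\varsigma_s=\ell_s^\top\Sigma_s\ell_s,\qquad a_s=|K^\top\ell_s|^2,\qquad m_s=\ell_s^\top Q_m\ell_s .$$

By (14), $\dot\varsigma=2\gamma\varsigma+a+m$. By (13), the drift of $x$ has norm at most $\sqrt{2\gamma a}$, and its total quadratic variation grows at rate at most $\kappa m$.

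Apply Itô's formula to $|x|^\alpha$, followed by Hölder's inequality. Wherever $U=\|x\|_\alpha^2$ is positive,

$$\dot U\le2\sqrt{2\gamma aU}+(\alpha-1)\kappa m\le2\gamma U+(\alpha-1)\kappa(a+m).$$

Hence $U\le(\alpha-1)\kappa\varsigma$ holds at time $t$ if it holds at time $0$. This proves (8).

For (9), apply the same argument to $x_s-x_0$. Then use $|x_0|\le\sqrt{\varsigma_0}\,|\tilde Z_0|_{P_0}$ and $\varsigma_0\le e^{-2\gamma t}\varsigma_t$. ∎

### E. Proof of Theorem 6.2

Put $\mathcal L=|\tilde Z|_P^2$ and $\mathcal D=|Q_m^{1/2}P\tilde Z|^2$, so that $\mathcal D\ge|C\tilde Z|^2$. The process $P$ is adapted and absolutely continuous. We use (13), (14) and

$$2\operatorname{tr}(\tilde Z^\top PKw)\le|K^\top P\tilde Z|^2+2\gamma .$$

Itô's formula gives

$$d\mathcal L\le\big(-2\gamma\mathcal L-\mathcal D+2\gamma+\kappa\operatorname{tr}(PQ_m)\big)dt+d\mu,\qquad d\mu=2\operatorname{tr}(\tilde Z^\top P\,d\tilde M). \tag{15}$$

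Here $\operatorname{tr}(PQ_m)\le\operatorname{tr}(PQ)+\operatorname{tr}(C\Sigma C^\top)$. Cauchy–Schwarz over the three columns gives $d\langle\mu\rangle\le12\kappa\mathcal D\,dt\le16\mathcal D\,dt$.

It follows that the drift of $Y=\exp((\mathcal L-\varrho)/8)$ is at most

$$-2\gamma Y\log Y\le2\gamma(1-Y).$$

So $e^{2\gamma t}(Y-1)$ is a local supermartingale. It is bounded below on bounded intervals and starts at a nonpositive value. Thus $\mathbb EY_t\le1$, and Markov's inequality gives the first claim.

By localization and Fatou's lemma, (15) also gives

$$\mathcal E_T\le\varrho_0+2\gamma T+\kappa\,\mathbb E\Big[J_T+\int_0^T\operatorname{tr}(PQ)\,dt\Big].$$

From (7),

$$\tfrac d{dt}\log\det\Sigma=2\operatorname{tr}A+2\gamma n+\operatorname{tr}(PQ)-\operatorname{tr}(C\Sigma C^\top)-\tfrac\gamma4\operatorname{tr}(H\Sigma).$$

Now $\operatorname{tr}A=-q(n-2)\ge-\gamma n$, and $\operatorname{tr}(H\Sigma)\le20n$ by Lemma 5.1. Hence

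$$\int_0^T\operatorname{tr}(PQ)\,dt\le J_T+\log\det(\Sigma_T\Sigma_0^{-1})+5n\gamma T.$$

Finally, $2+5\kappa n\le7n$. ∎

### F. Proof of Theorem 7.1

Fix the IMU record. Deleting $H$ from the Riccati equation in (7) can only increase $\Sigma$. By Lemma S.1(i), then deleting $2\gamma\Sigma$ lowers the cost by at most $2\gamma nT$. What remains is the Riccati equation of the auxiliary Gaussian system

$$
\begin{aligned}
dx&=A_+x\,dt+\sqrt{3q}\,dW_1, & d\zeta&=\gamma x_1\,dt+\sqrt q\,dW_2,\\
dz&=Fz\,dt+G\,d\zeta, & dy'&=\bar C\Phi z\,dt+dW_3 .
\end{aligned}
$$

Here $A_+$ is the virtual-bias block of $A$, and $x_1$ is the first block of $x$. The initial values $x_0\sim\mathcal N(0,I)$ and $z_0\sim\mathcal N(0,\Sigma_0^\circ)$ and the three Brownian motions are independent.

By (1) and the chain rule, the cost of this system is

$$2I(x,z;y')=2I(z;y'\mid x)+2I(x;y').$$

Given the path $x$, its linear contribution to $z$ and $y'$ can be subtracted. This leaves the Gaussian system of (10), so the first term equals $J_T^\circ$.

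Since $x\to\zeta\to y'$ is a Markov chain, the second term is at most $2I(x;\zeta)$. This quantity no longer involves the aiding sensor. The state $\sqrt{\gamma/q}\,x$ with output $\zeta/\sqrt q$ satisfies Lemma S.1(ii) with $\lambda=\gamma$ and initial covariance $(\gamma/q)I$. Therefore

$$2I(x;\zeta)\le4n\gamma T+n\log(1+\gamma^2T/q).\qquad∎$$

### G. Proof of Corollary 7.2

Write $J_T^\circ[\bar u]$ for the cost of (10) under the input $\bar u$.

Suppose first that $b=0$. By rotation invariance, the three columns of $E$ are centered and uncorrelated, and each has one third of the covariance of the Gaussian system of (10). The same factor appears in the measurement noise (3). The error of an affine estimator depends only on first and second moments, so the least such error is $J_T^\circ[\bar u]$. For a known constant bias it is therefore $\mathcal E_T^*=J_T^\circ[\bar u-b]$.

Cauchy–Schwarz, as in Proof B, gives $\mathbb E[Z_0Z_0^\top]\preceq\kappa\Sigma_0$. Theorems 6.1 and 7.1 then yield

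$$\mathcal E_T\le\kappa\big(J_T^\circ[\bar u]+\Delta_T\big). \tag{16}$$

Apply (16) with the input $\bar u-b$ and the bias $-b$. The true system is then the bias-free system with input $\bar u$, and the filter is an affine estimator for it. Hence

$$J_T^\circ[\bar u]\le\kappa(\mathcal E_T^*+\Delta_T).$$

Substitute this in (16) and use $\kappa+\kappa^2\le4$. The last assertion follows from Remark 4.3. ∎

### H. Proof of Theorem 7.3

Put $\mu=B/\sqrt q$. When the bias is known, the attitude block of (10) is $sI_3$, where $\dot s=2q-2qs-\mu^2s^2$ and $s_0=1$. Thus $s_t\le\sqrt{2q}/\mu+(1+\mu^2t)^{-1}$. Integrating $3\mu^2s_t$ gives the bound on $\mathcal E_T^*$.

*Reduction to a determinant.* Let $b_a=0$ and $b_\omega=B'\zeta$, where $B'=B/\sqrt3$ and $\zeta$ is uniform on $[-1,1]^3$ and independent of everything else. Let $\dot U=(\Gamma b_\omega)^\wedge U$ with $U_0=I$. By Lemma 4.1,

$$\mathcal K(t,s):=\mathbb E[X_0(t)X_0(s)^\top]=e^{-q|t-s|}\,\mathbb E[U_tU_s^\top].$$

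The columns of $X_0$ are centered and uncorrelated, each with covariance $\mathcal K/3$. Multiplying $dy$ by $\Gamma$ turns the signal into $\mu X_0$ and preserves the law of the noise.

By (1), applied to the Gaussian signal with the same covariance, the error of any affine estimator, averaged over $\zeta$, is at least $\log\det(I+\mu^2\mathcal K)$. It remains to find a motion that makes this determinant large.

*Choice of motion.* Let $m=\lfloor L/(30\log L)\rfloor$ and $\varepsilon=m^{-2}$. Consider the points

$$(\varepsilon i_1,\ \varepsilon i_2,\ \pi i_3),\qquad0\le i_1,i_2<m,\quad0\le i_3<\lfloor BT/9\rfloor .$$

Let $x_t$ be a piecewise linear path from the origin, of speed at most $B'$, that visits these points layer by layer and rests for a time $h=1/(Bm^2)$ at each. One layer takes at most $1/B+(1+\pi)/B'<9/B$, so the path fits in $[0,T]$.

For a unit vector $c$, choose a rotation $O$ with $Oc=e_3$. Then $e_3c^\top$ is the mean of the rotations $O$ and $\operatorname{diag}(-1,-1,1)O$. Hence $e_3\dot x_t^\top/B'$ lies in the convex hull of $\mathbf{SO}(3)$.

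Rapid switching among finitely many rotations, with smooth transitions of vanishing total duration, now gives smooth curves $\Gamma^i$ in $\mathbf{SO}(3)$ that start at $I$ and converge weak-* to $e_3\dot x^\top/B'$. Each is generated by a smooth gyroscope record.

For fixed $\zeta$, the corresponding $U^i$ are equi-Lipschitz, and every limit point solves the limiting linear equation. So $U_t^i\to\exp((\zeta\cdot x_t)e_3^\wedge)$ uniformly. Consequently, with bounded convergence,

$$\mathcal K^i_{11}(t,s)\to e^{-q|t-s|}\,\mathbb E\cos\big(\zeta\cdot(x_t-x_s)\big).$$

*Counting large eigenvalues.* Let $I_a$ be the resting intervals and $x_a$ the corresponding points. Compress $\mathcal K^i$ to the orthonormal functions $h^{-1/2}\mathbf 1_{I_a}e_1$. The compressions converge to the entrywise product $\Lambda\odot\Theta$, where

$$\Lambda_{aa'}=\mathbb Ee^{\mathrm i\zeta\cdot(x_a-x_{a'})},\qquad\Theta_{aa'}=\frac1h\int_{I_a}\!\int_{I_{a'}}e^{-q|t-s|}\,dt\,ds .$$

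We have $\Theta\succeq0$, and $\Theta_{aa}\ge h/e$ because $qh\le1$. Also $\Lambda=\Lambda'\otimes\Lambda'\otimes I$. The quadratic form of $\Lambda'$ at $c\in\mathbb C^m$ is the mean of $|f(e^{\mathrm i\theta})|^2$ over $|\theta|\le\varepsilon$, where $f(z)=\sum_{l<m}c_lz^l$.

Interpolate $f$ at the $m$ nodes $z_l=\exp(\mathrm i(\theta_0+2\varepsilon l/m))$. They are at least $\varepsilon/m$ apart, so each Lagrange basis polynomial is bounded by $(2m^3)^{m-1}$ on the unit circle. Hence

$$|c|^2\le\max_{|z|=1}|f(z)|^2\le m^2(2m^3)^{2m-2}\cdot\frac1m\sum_l|f(z_l)|^2 .$$

Averaging over $\theta_0\in[-\varepsilon,-\varepsilon+2\varepsilon/m]$ gives $\Lambda'\succeq(2m^3)^{-2m}I$.

Now $4m\log(2m^3)\le12m\log L\le0.4L$. By the Schur product theorem, for large $L$,

$$\mu^2\Lambda\odot\Theta\succeq e^{L-1}m^{-2}(2m^3)^{-4m}I\succeq2e^{L/2}I.$$

For large $i$, the operator $\mu^2\mathcal K^i$ therefore has at least $m^2\lfloor BT/9\rfloor$ eigenvalues above $e^{L/2}$. It follows that

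$$\log\det(I+\mu^2\mathcal K^i)\ge\tfrac12Lm^2\lfloor BT/9\rfloor\ge c\,BT\,L^3/\log^2L.\qquad∎$$

### I. Proof of Theorem 7.4

(a) Write (10) in the coordinates $\Phi E$. Its drift matrix becomes $\mathcal A(\bar u)+D-q\operatorname{diag}(I_3,0,0)$, and its noise covariance becomes (12). Scale the attitude, velocity and position rows by $\bar f/\lambda^2$, $1/\lambda$ and $1$, and divide all of them by $\sqrt{3r\lambda}$.

The drift is then the sum of a skew matrix, a negative semidefinite matrix, and a shift of norm at most $\lambda$. The noise intensities are

$$\frac{2q\bar f^2}{3r\lambda^5}\le\lambda,\qquad\frac{q_a}{r\lambda^3}\le\lambda,$$

and the output matrix is $\sqrt\lambda\,e_5^\top$. Lemma S.1(ii) gives $\limsup J_T^\circ/T\le20\lambda$.

By Theorem 7.1, $\limsup J_T/T\le26\lambda$. By (9), the average position error is at most $3r\kappa\cdot26\lambda\le104r\lambda$.

(b) Put $h=1/\lambda$ and $t_0=t-h$, and condition throughout on $\mathcal F_{t_0}$. The process $\bar W=\int_{t_0}R\,dW_a$ is a Brownian motion independent of $R$. On $[t_0,t]$ the position is a causal functional $p_s[R,\bar W]$. Let $\mathbb P$ be the law of $(R,\bar W,y)$. We define a second law $\mathbb P'$ by changing the hidden variables while keeping $y$.

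*Case $\lambda^4=q_a/r$.* Replace $\bar W_s$ by $\bar W_s+(s-t_0)e/\sqrt h$. This changes the position functional by a deterministic vector $\delta p_s$ of norm $\sqrt{q_a/h}\,(s-t_0)^2/2$. In particular, $|\delta p_t|^2=r\lambda/4$.

*Case $\lambda^6=q\bar f^2/r$.* Rotate $e$ and $f^\circ$ by $R_{t_0}R_{t_0}^{\circ\top}$. The conditional mean of the specific force is then $e^{-q(s-t_0)}f_s^\circ$. Choose a unit vector $e'\perp e$, and replace $R_s$ by $O_sR_s$, where

$$O_s=\exp(\vartheta_se'^\wedge),\qquad\vartheta_s=\sqrt{qh}\,\frac{s-t_0}{10h}\le\frac1{10}.$$

The position functional changes by $\delta p_s$, with $|\delta p_s|\le\vartheta_t\bar fh^2$ and

$$\mathbb E\,\delta p_t=\int_{t_0}^t(t-s)\,e^{-q(s-t_0)}(O_s-I)f_s^\circ\,ds .$$

The component of $(O_s-I)f_s^\circ$ along $e'\times e$ is at least

$$\bar f\big(\tfrac13\sin\vartheta_s-\tfrac12\vartheta_s^2\big)\ge\bar f\vartheta_s/4.$$

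Since $qh\le1$, we obtain $|\mathbb E\,\delta p_t|^2\ge c\,q\bar f^2h^5=c\,r\lambda$.

*Conclusion in both cases.* Relative to $\mathbb P$, the law $\mathbb P'$ adds adapted drifts to the driving Brownian motions. The drift of the hidden noise has energy $1$ in the first case and $\int\dot\vartheta^2/q\le1$ in the second. The drift of the measurement noise has energy $\int|\delta p|^2/r\le1$. By Girsanov's theorem,

$$\mathbb E\big[(d\mathbb P'/d\mathbb P)^2\big]\le\exp(2).$$

Let $\psi=\check p_t(y)-p_t[R,\bar W]$, which we may assume square integrable. By construction, $\mathbb E'\psi-\mathbb E\psi=-\mathbb E\,\delta p_t$. Cauchy–Schwarz gives

$$|\mathbb E\,\delta p_t|^2\le\exp(2)\,\mathbb E|\psi|^2.$$

Averaging over $\mathcal F_{t_0}$ completes the proof. ∎

### J. Proof of Theorem 7.5

Below, $c$ denotes constants with the stated dependence. Multiply the first block of $Z$ by $\Phi$, and keep the same names for the transformed quantities. The Riccati equation keeps its form, and $|Z|_P$ is unchanged. By (12), in these coordinates,

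$$\|A+A^\top\|\le c,\qquad\|Q\|\le c\epsilon^2,\qquad\|C\|\le c/\epsilon,$$

uniformly in $k$ and $t$.

Fix $\xi,\xi'\in\mathcal M$. Let $\Xi_s$ be the difference of the lifts of their noise-free trajectories. Each lift solves $\dot Z=AZ+qHZ+\rho$, with the bounds of Lemma 4.2. Hence $|\dot\Xi-A\Xi|\le c\epsilon$.

Solve $\dot\zeta=(A+QP)\zeta$ backward from $\zeta_t=\Xi_t$. The Riccati equation gives

$$\tfrac d{ds}|\zeta|_P^2\ge-2\gamma|\zeta|_P^2+|Q^{1/2}P\zeta|^2+|C\zeta|^2,$$

so that

$$\int_{t-h}^t\big(|Q^{1/2}P\zeta|^2+|C\zeta|^2\big)\,ds\le e^{2\gamma h}|\Xi_t|_{P_t}^2 .$$

The difference $\Xi-\zeta$ vanishes at time $t$. It solves the linear equation with matrix $A$ and a forcing of $L^2$ norm at most $c\epsilon(1+|\Xi_t|_{P_t})$. By Gronwall's inequality, its norm on $[t-h,t]$ obeys a bound of the same form. Therefore

$$\int_{t-h}^t|C\Xi|^2ds\le c\big(1+|\Xi_t|_{P_t}^2\big).$$

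Since $C\Xi=C'(N_s(\xi)-N_s(\xi'))/\epsilon$, condition (11) yields

$$\delta|\xi-\xi'|^2\le c\epsilon^2\big(1+|Z_t(\xi)-Z_t(\xi')|_{P_t}^2\big).$$

Take $\xi=\hat\xi_t$ and $\xi'=\xi_t$. By the definition of $\hat\xi_t$, the last norm is at most $2|\tilde Z_t|_{P_t}$. Applying (9) to the columns of $P_t^{1/2}$ gives

$$\mathbb E|\tilde Z_t|_{P_t}^2\le2n\big(\kappa+e^{-2\gamma t}\,\mathbb E|\tilde Z_0|_{P_0}^2\big).\qquad∎$$
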